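# Composition and Group Privacy Characterize Gaussian Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian differential privacy describes a guarantee by one number, which can be updated without loss both when mechanisms are composed and when individuals are replaced by groups. We prove a converse. Suppose a path-connected family of privacy profiles is closed under group privacy and its compositions can be tracked by finitely many continuous statistics. Then every regular profile in the family is Gaussian. (A profile is regular if it comes from mutually absolutely continuous measures.) The number of statistics is arbitrary, and no symmetry, differentiability, or moment condition is imposed. We also show that the non-Gaussian alternatives lose a constant factor in Rényi divergence, in composition if group privacy is kept exact and in group privacy if composition is kept exact. For symmetric log-concave noise we remove the regularity assumption and find exactly one more solution, $(0,\delta)$-differential privacy.

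## 1 Introduction

Differential privacy (DP, Dwork et al. (2006)) owes much of its usefulness to two rules. The composition rule gives a guarantee for several releases from guarantees for each. The group privacy rule gives a guarantee for several individuals from a guarantee for one.

Both rules are lossless if a guarantee is recorded as a whole function, either a privacy profile (Balle et al. (2020)) or a tradeoff function (Dong et al. (2022)). With finitely many parameters they usually lose information. For example, the composition of $(\epsilon,\delta)$ guarantees is generally not described exactly by another $(\epsilon,\delta)$ pair (Kairouz et al. (2015)). Tight accountants therefore carry functions rather than parameters (Koskela et al. (2020), Gopi et al. (2021), Zhu et al. (2022)). Gaussian DP is an exception. Its parameter obeys the exact rules $\sqrt{\mu_1^2+\mu_2^2}$ for composition and $k\mu$ for groups of size $k$.

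This paper asks whether there are other exceptions. One might hope that a few more parameters would give a definition with the same exact calculus that also fits non-Gaussian mechanisms.

Each operation alone admits many solutions. Awan & Dong (2022) show that every symmetric log-concave noise yields a one-parameter family closed under group privacy. Pandey et al. (2025) show that limits of compositions include Poisson and other infinitely divisible families, so the central limit theorem of Dong et al. (2022) does not by itself single out the Gaussian. The closest work on the two operations together is Awan & Dong (2022). They note that Gaussian DP and $(0,\delta)$-DP are infinitely divisible under both, and prove that pure DP is divisible under neither. The axiomatic results of Su (2024) and Blanc et al. (2025) concern tradeoff functions and DP in general. We know of no earlier uniqueness theorem for families closed under both operations.

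Our main result is that additional parameters do not help. We work with the *regular* profiles of Glasserman (2026), for which no output identifies the database with certainty. We also use the *T-convolution*, which Tehranchi (2020) introduced for option prices and which Glasserman (2026) showed to be the group privacy operation on profiles. We prove that the T-convolution powers of any regular non-Gaussian profile have Rényi divergence curves spanning an infinite-dimensional space. No finite list of continuous statistics can then track their compositions.

An exact group rule may seem too much to ask, so we also consider upper bounds whose relative error vanishes as the accumulated privacy loss grows. The conclusion is the same. The proof rests on the fact that, after many compositions, Rényi curves themselves combine by T-convolution.

Several ideas are borrowed. The passage from finitely many statistics to a finite-dimensional linear space is analogous to the Darmois–Koopman–Pitman theorem (see Barndorff-Nielsen & Pedersen (1968)), and we use the Borsuk–Ulam theorem as in DeVore et al. (1989). Deducing asymptotic normality from control of cumulant functions near the origin is a familiar device (Bryc (1993)). The argument that rules out degenerate cumulant functions goes back to Marcinkiewicz (1939). Our formula for Rényi curves is an asymptotic equality case of the weak triangle inequality (Bun & Steinke (2016), Mironov (2017)). Mu et al. (2021) study the role of Rényi divergences in comparing long compositions.

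Our contributions are as follows:

- We characterize Gaussian DP, among families of regular profiles, by closure under group privacy and finite-dimensional accounting of composition (Theorems 1 and 2).

- We show that the normal and the uniform are the only symmetric log-concave noise distributions whose profiles are closed under composition (Theorem 3).

- We show that when composition is exact, an asymptotically tight rule for groups of size two already forces the Gaussian (Theorem 4).

Section 2 reviews the two operations, and Section 3 treats accountants. Sections 4 and 5 treat exact and approximate group privacy. Section 6 concludes. Proofs not given in the text are in the appendices.

## 2 Preliminaries: Two Operations on Privacy Profiles

**Definition 1.** *The privacy profile and tradeoff function of a pair of probability measures $(P,Q)$ are*

$$\delta(K)=\sup_A\{Q(A)-KP(A)\},\qquad T(\alpha)=\inf_{0\le\phi\le1}\{1-\mathbb E_Q\phi:\mathbb E_P\phi\le1-\alpha\},$$

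*for $K\ge0$ and $\alpha\in[0,1]$.*

Here $K$ plays the role of $e^\epsilon$. The correspondence $\delta\mapsto T_\delta$ is an order-reversing bijection, and a larger profile is a weaker guarantee. Each $T$ is convex with $T(\alpha)\le\alpha$. Let $L$ be the ratio of the density of $Q$ to that of $P$. By the Neyman–Pearson lemma, the right-derivative $T'$ is a quantile function of $L$ under $P$.

We write $\hat\delta$ for the profile of $(Q,P)$. A profile is *trivial* if $P=Q$, *vacuous* if $P\perp Q$, and *regular* if $P$ and $Q$ are mutually absolutely continuous. It is regular exactly when $T$ is a bijection of $[0,1]$ (Glasserman (2026), Propositions 1 and 3).

Composition of mechanisms is described by $\delta_1\otimes\delta_2$, the profile of $(P_1\times P_2,Q_1\times Q_2)$. Throughout, "composition" refers to this operation. Group privacy is described by the T-convolution

$$\delta_1\bullet\delta_2(K)=\inf_{\eta\ge0}\{\delta_1(\eta)+\eta\,\delta_2(K/\eta)\}.\tag{1}$$

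Theorem 1 and Lemma 3 of Glasserman (2026) give

$$T_{\delta_1\bullet\delta_2}=T_{\delta_1}\circ T_{\delta_2},\qquad\widehat{\delta_1\bullet\delta_2}=\hat\delta_2\bullet\hat\delta_1.\tag{2}$$

A guarantee $\delta$ for individuals implies the guarantee $\delta^{\bullet k}$ for groups of size $k$. Neither the composition rule nor the group rule can be improved in general (Dong et al. (2022)).

**Definition 2.** *The cumulant function of a non-vacuous profile is*

$$\kappa_\delta(t)=\log\mathbb E_P[L^{-t}]=\log\int_0^1T'(\alpha)^{-t}\,d\alpha .$$

*Its Rényi divergence of order $r>0$, $r\ne1$, is $D_r(\delta)=\kappa_\delta(r-1)/(r-1)$.*

Thus $\kappa_\delta$ is the cumulant generating function of the privacy loss $X=-\log L$. It may be infinite outside $[-1,0]$. For regular $\delta$ it is convex, vanishes at $-1$ and $0$, and satisfies $\kappa_{\hat\delta}(t)=\kappa_\delta(-1-t)$.

**Example:** (Gaussian profiles). We call $\delta$ *Gaussian* if $T_\delta(\alpha)=\Phi(\Phi^{-1}(\alpha)-\mu)$ for some $\mu\ge0$, where $\Phi$ is the standard normal cdf. Equivalently, $\kappa_\delta=\mu^2\gamma/2$, where

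$$\gamma(t)=t(t+1).$$

We use three measures of the size of a profile:

$$B(\delta)=-\kappa_\delta(-1/2),\qquad I(\delta)=-\int_0^1\log T'(\alpha)\,d\alpha,\qquad U(\delta)=-\log T(1/2).$$

The first two are the Bhattacharyya and Kullback–Leibler divergences, and $U\ge\log2$. Let $\|\cdot\|$ be the supremum norm on $(-1,0)$.

**Lemma 1.** *(i) For non-vacuous profiles, $\kappa_{\delta_1\otimes\delta_2}=\kappa_{\delta_1}+\kappa_{\delta_2}$. The restriction of $\kappa_\delta$ to $(-1,0)$ is finite and determines $\delta$. Its values are decreasing in $\delta$, continuous under pointwise convergence of $\delta$, and strictly negative unless $\delta$ is trivial.*

*(ii) For regular profiles, every $D_r$ is increasing in $\delta$, and*

$$B(\delta)\le\|\kappa_\delta\|\le2B(\delta),\qquad B(\delta)\le U(\delta)\le2I(\delta)+2\log2,\qquad 2B(\delta\bullet\delta)\le I(\delta)+I(\hat\delta).$$

## 3 Finite-Dimensional Accounting

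**Definition 3.** *A privacy scale is a family $\{\delta_\theta,\theta\in\Theta\}$ of non-vacuous profiles, with $\Theta$ a path-connected space and $\delta_\theta(K)$ continuous in $\theta$ for each $K$. It is closed under group privacy if every $\delta_\theta^{\bullet k}$ is in the scale or is vacuous.*

A *workload* is a list $(\theta_1,\dots,\theta_n)\in\Theta^n$. Its profile is $\delta_{\theta_1}\otimes\dots\otimes\delta_{\theta_n}$, which need not be in the scale.

**Definition 4.** *An accountant with $d$ registers is a sequence of continuous maps $A_n:\Theta^n\to\mathbb R^d$. It is exact if workloads with the same value of $A_n$ have the same profile.*

The accountant may see the entire workload and do unlimited computation. Some condition like continuity is needed, because a discontinuous map can store a whole workload in one real number.

**Example:** (Parametric definitions). Suppose $\Theta\subseteq\mathbb R^d$ and there is a continuous composition rule $\oplus:\Theta^2\to\Theta$ with $\delta_\theta\otimes\delta_{\theta'}=\delta_{\theta\oplus\theta'}$. Applying $\oplus$ from left to right gives an exact accountant with $d$ registers.

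**Definition 5.** *The rank of a set of non-vacuous profiles is the dimension of the linear span $V$ of their cumulant functions, restricted to $(-1,0)$.*

**Proposition 1.** *(i) A scale of finite rank $d$ has an exact accountant with $d$ registers.*

*(ii) Suppose a scale has infinite rank. For every $d$ there are $c>0$ and orders $r_1,\dots,r_{d+1}\in(0,1)$ with the following property. For all large $n$, every continuous $A_n:\Theta^n\to\mathbb R^d$ takes the same value at two workloads whose profiles $\delta,\delta'$ satisfy*

$$D_{r_i}(\delta)\ge(1+c)D_{r_i}(\delta')+cn\quad\text{for some }i.\tag{3}$$

*If $D_r(\delta_\theta)$ is finite and locally bounded in $\theta$ for each $r\in(1,r_0)$, the orders may instead be taken in $(1,r_0)$.*

When any two guarantees are comparable, finite rank needs no topological assumption.

**Lemma 2.** *A totally ordered set of non-vacuous profiles that is closed under composition has rank at most one.*

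*Proof.* Let $\delta,\delta'$ be nontrivial members. For all positive integers $m,n$, the profiles $\delta^{\otimes m}$ and $\delta'^{\otimes n}$ are comparable, so $m\kappa_\delta-n\kappa_{\delta'}$ does not change sign on $(-1,0)$. The positive function $\kappa_\delta/\kappa_{\delta'}$ therefore never takes values on both sides of a rational number, so it is constant. $\square$

## 4 Exact Group Privacy

### 4.1 Consequences of Finite Rank

We first show that finite rank supplies the moment conditions we have not assumed. The formulation also covers the approximate rules of Section 5.

**Definition 6.** *A group rule on a set $\mathcal F$ of profiles is a map $g:\mathcal F\to\mathcal F$ with $g(\delta)\ge\delta\bullet\delta$. The pair $(\mathcal F,g)$ is controlled if:*

*(a) $\mathcal F$ is a nonempty set of nontrivial regular profiles and has finite rank;*

*(b) any two members have a common upper bound in $\mathcal F$;*

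*(c) $B(g(\delta))\le C\,B(\delta\bullet\delta)$ for a constant $C$ and all $\delta\in\mathcal F$.*

**Lemma 3.** *If $(\mathcal F,g)$ is controlled, there are constants $C_1$ and $a$ such that, for every $\delta\in\mathcal F$:*

*(i) $B(g(\delta))\le C_1B(\delta)$, and $B(g^j(\delta))\to\infty$ as $j\to\infty$;*

*(ii) $\kappa_\delta$ is finite on $\mathbb R$, and $\kappa_\delta(t)=O(|t|^a)$ as $|t|\to\infty$.*

Let $\mathcal C$ be the closure in $V$ of $\{\kappa_\delta/c:\delta\in\mathcal F,\ c>0\}$.

**Lemma 4.** *Suppose $(\mathcal F,g)$ is controlled.*

*(i) Every $\kappa\in V$ extends to a real-analytic function on $\mathbb R$, and for members of $\mathcal F$ the extension is the cumulant function. The derivative $\kappa'$ extends to a meromorphic function on $\mathbb C$ with only simple poles. There is a disc around $0$ in which no such $\kappa'$ has a pole.*

*(ii) Every nonzero $\kappa\in\mathcal C$ is strictly convex on $\mathbb R$, with $\kappa'(0)>0$ and $\kappa''(0)>0$.*

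### 4.2 The Characterization

**Theorem 1.** *A regular profile $\delta$ is Gaussian if and only if $\{\delta^{\bullet k},k\ge1\}$ has finite rank.*

The proof has two steps. Finite rank makes the privacy loss of large groups asymptotically normal. The chain rule then recovers $T_\delta$ exactly from this limit.

*Proof.* Gaussian profiles have rank at most one and are closed under T-convolution. For the converse, assume $\delta$ is nontrivial. The increasing sequence $\mathcal F=\{\delta^{\bullet k}\}$ is controlled under the rule $\delta^{\bullet k}\mapsto\delta^{\bullet2k}$.

Let $\kappa_k$ and $X_k$ be the cumulant function and privacy loss of $\delta^{\bullet k}$. Put $m_k=\kappa_k'(0)$ and $\sigma_k^2=\kappa_k''(0)$. Lemma 3(i) gives $\|\kappa_k\|\to\infty$. The set $\{\kappa\in\mathcal C:\|\kappa\|=1\}$ is compact, so Lemma 4(ii) gives $\sigma_k^2\ge c\|\kappa_k\|$ for some $c>0$. Hence $\sigma_k\to\infty$. Since $V$ is finite-dimensional, $\sup_{[-1,1]}|\kappa_k'''|=O(\|\kappa_k\|)=O(\sigma_k^2)$. For each real $t$, Taylor's theorem now gives

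$$\kappa_k(t/\sigma_k)-tm_k/\sigma_k=t^2/2+O(1/\sigma_k).$$

Thus $(X_k-m_k)/\sigma_k$ converges in distribution to $N(0,1)$, and its quantiles converge too.

Write $T=T_\delta$. By (2), the function $\ell_k=\log(T^{\circ k})'$ is a quantile function of $-X_k$. Therefore

$$\ell_k(\alpha)-\ell_k(\beta)=\sigma_k\,[\Phi^{-1}(\alpha)-\Phi^{-1}(\beta)+o(1)],\qquad\alpha,\beta\in(0,1).\tag{4}$$

The chain rule for right-derivatives gives $\ell_{k+1}(\alpha)=\ell_k(T(\alpha))+\ell_1(\alpha)$. Subtract the same identity at $1/2$, divide by $\sigma_k$, and apply (4). With $\mu=-\Phi^{-1}(T(1/2))$, the result is

$$\frac{\sigma_{k+1}}{\sigma_k}\,[\Phi^{-1}(\alpha)+o(1)]=\Phi^{-1}(T(\alpha))+\mu+o(1).$$

Taking any $\alpha\ne1/2$ shows that $\sigma_{k+1}/\sigma_k$ has a finite limit $\rho$. Then $\Phi^{-1}(T(\alpha))=\rho\,\Phi^{-1}(\alpha)-\mu$ for every $\alpha\in(0,1)$. Since $T(\alpha)\le\alpha$, we have $\rho x-\mu\le x$ for all real $x$. This forces $\rho=1$ and $\mu\ge0$. $\square$

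**Theorem 2.** *Let a privacy scale be closed under group privacy. If it has an exact accountant with finitely many registers, then all its regular profiles are Gaussian. Indeed, if it contains one regular non-Gaussian profile, then for every $d$, every accountant with $d$ registers incurs the error (3).*

*Proof.* If $\delta$ is regular and non-Gaussian, the profiles $\delta^{\bullet k}$ are regular and so belong to the scale. The scale has infinite rank by Theorem 1, and Proposition 1(ii) applies. $\square$

In particular, a scale of regular profiles with finitely many real parameters, a continuous exact composition rule, and an exact group rule is Gaussian. The next two examples show that neither rule suffices alone.

**Example:** (Laplace mechanism). The profiles of Laplace noise with sensitivity $y\ge0$ form a scale closed under group privacy, and $D_r\le y$ at all orders. By Theorem 2, for each $d$ there is a $c>0$ such that no $d$ continuous statistics of a long workload determine its Rényi divergences of orders $r>1$ to within a factor $1+c$.

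**Example:** (Poisson profiles). The pair $(\mathrm{Poisson}(\lambda),\mathrm{Poisson}(2\lambda))$ has cumulant function $\lambda(2^{-t}-1+t)$. This scale has the exact composition rule $\lambda+\lambda'$. By Theorem 2, it cannot be enlarged to a scale that is closed under group privacy and still has an exact accountant.

**Remark 1.** Subsampling replaces $Q$ with $(1-q)P+qQ$, where $0<q<1$. Applied to a nontrivial Gaussian pair, it gives a nontrivial regular pair with $L\ge1-q$, which is not Gaussian. So if a scale with an exact accountant is closed under both group privacy and subsampling, it contains no nontrivial regular profile.

### 4.3 Additive Noise

Let $f$ be a log-concave density with cdf $F$. Let $\delta(\cdot,y)$ be the profile of the pair $(f,f(\cdot-y))$, for $y\ge0$. The likelihood ratio is monotone, so the tradeoff function is

$$T_y(\alpha)=F(F^{-1}(\alpha)-y).\tag{5}$$

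These profiles increase with $y$, and $\delta(\cdot,y)^{\bullet k}=\delta(\cdot,ky)$. For symmetric $f$, they are the infinitely divisible families of Awan & Dong (2022), Theorem 3.3. A workload $(y_1,\dots,y_n)$ describes a vector query with independent noise in each coordinate.

**Theorem 3.** *(i) If $f$ is positive on $\mathbb R$ and the scale $\{\delta(\cdot,y),y\ge0\}$ has an exact accountant with finitely many registers, then $f$ is normal.*

*(ii) If $f$ is symmetric, with any support, and $\{\delta(\cdot,y),y\ge0\}$ is closed under composition, then $f$ is normal or uniform.*

With normal noise, the profile depends on the vector of differences only through its Euclidean norm. Part (i) says that no other log-concave noise with full support admits a finite substitute for that norm. In part (ii), uniform noise gives $(0,\delta)$-DP. The two families exhibited by Awan & Dong (2022) are therefore the only symmetric log-concave families closed under composition.

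## 5 Approximate Group Privacy

We now keep composition exact and let the group rule overstate the privacy loss.

**Definition 7.** *A group rule $g$ on $\mathcal F$ is asymptotically tight if, for each order $r\in\{1/2\}\cup(1,\infty)$ and each $c>0$,*

$$D_r(g(\delta))\le(1+c)\,D_r(\delta\bullet\delta)$$

*for all $\delta\in\mathcal F$ with $B(\delta)$ sufficiently large.*

The rule need not be continuous, and no uniformity in $r$ is required.

**Theorem 4.** *Let $\mathcal F$ be a set of regular profiles that has finite rank and is closed under composition. If $\mathcal F$ has an asymptotically tight group rule, then all its members are Gaussian.*

In any other such family, every group rule overstates the divergence of some fixed order by a fixed factor, at profiles of arbitrarily large size. Combining Theorem 4 with Lemma 2 gives a characterization with no continuity assumption at all.

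**Corollary 1.** *A totally ordered set of regular profiles that is closed under composition and under $\delta\mapsto\delta\bullet\delta$ consists of Gaussian profiles.*

For the rest of this section, assume the hypotheses of Theorem 4, and assume $\mathcal F$ has a nontrivial member. Choose $B_0>0$ so that $B(g(\delta))\le2B(\delta\bullet\delta)$ whenever $B(\delta)\ge B_0$. The members with $B(\delta)\ge B_0$ form a set closed under $\otimes$ and $g$. This set contains a composition power of every nontrivial member, so it suffices to prove the theorem for it. Since $\delta\otimes\delta'$ bounds both $\delta$ and $\delta'$, we may thus assume that $(\mathcal F,g)$ is controlled. Closure under composition also makes $\mathcal C$ a convex cone.

### 5.1 The T-Convolution of Rényi Curves

For nonzero $\kappa\in\mathcal C$, index the Rényi curve by the conjugate exponent of the order:

$$R_\kappa(p)=\kappa(t)/t,\qquad p=1+1/t,\quad t>0.$$

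This is a positive, decreasing function on $(1,\infty)$. It equals $(p-1)\kappa(1/(p-1))$, so it is also convex. Define

$$w_\kappa(u)=\inf_{p>1}\{R_\kappa(p)+pu\}=u+\inf_{t>0}\frac{\kappa(t)+u}{t},\qquad u>0.\tag{6}$$

The function $w_\kappa(u)-u$ is positive, increasing, and concave. A standard large deviations argument shows that $w_\kappa$ describes tradeoff functions on a logarithmic scale.

**Lemma 5.** *Let $\delta_n$ be regular profiles and $c_n\to\infty$. Suppose $\kappa_{\delta_n}(t)/c_n\to\kappa(t)$ for all $t>0$, where $\kappa\in\mathcal C\setminus\{0\}$. Then*

$$-c_n^{-1}\log T_{\delta_n}(e^{-c_nu})\to w_\kappa(u),\qquad u>0.$$

**Proposition 2.** *For every nonzero $\kappa\in\mathcal C$ there is a unique nonzero $S\kappa\in\mathcal C$ with $w_{S\kappa}=w_\kappa\circ w_\kappa$. It satisfies*

$$R_{S\kappa}(p)=\inf_{1<\eta<p}\{R_\kappa(\eta)+\eta R_\kappa(p/\eta)\}.\tag{7}$$

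*If $\delta_n\in\mathcal F$, $c_n\to\infty$, and $\kappa_{\delta_n}/c_n\to\kappa$, then $\kappa_{g(\delta_n)}/c_n\to S\kappa$.*

Equation (7) is the operation (1), now acting on Rényi curves. By taking repeated square roots under $S$, we find a Gaussian element of the cone.

**Lemma 6.** *The function $\gamma(t)=t(t+1)$ belongs to $\mathcal C$.*

### 5.2 Linearization at the Gaussian

*Proof of Theorem 4.* Fix a nonzero $\kappa\in\mathcal C$. For $h\ge0$ we have $\gamma+h\kappa\in\mathcal C$, and hence $S(\gamma+h\kappa)\in V$. Since $R_\gamma(p)=p/(p-1)$, equation (7) reads

$$R_{S(\gamma+h\kappa)}(p)=\inf_{1<\eta<p}\Big\{\frac{\eta}{\eta-1}+\frac{\eta p}{p-\eta}+h\,[R_\kappa(\eta)+\eta R_\kappa(p/\eta)]\Big\}.$$

At $h=0$ the objective is strictly convex, with minimizer $\eta^*=2p/(p+1)$. The bracket is continuous and nonnegative. The minimizers therefore tend to $\eta^*$ as $h\downarrow0$, and the right-derivative of the infimum at $h=0$ is the value of the bracket at $\eta^*$.

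For $p=1+1/t$, we have $\eta^*=1+1/(2t+1)$ and $p/\eta^*=1+1/(2t)$. So the difference quotients $[S(\gamma+h\kappa)-S\gamma]/h$ converge pointwise on $(0,\infty)$ to a function $\tilde\kappa$ with

$$(2t+1)\,\tilde\kappa(t)=t\,\kappa(2t+1)+(t+1)\,\kappa(2t).\tag{8}$$

By item (ii) of Appendix A, $\tilde\kappa\in V$. The cone $\mathcal C$ spans $V$ and (8) is linear. Thus every $\kappa\in V$ has a partner $\tilde\kappa\in V$ satisfying (8).

Differentiating (8) twice gives

$$(2t+1)\tilde\kappa''(t)+4\tilde\kappa'(t)=4t\kappa''(2t+1)+4\kappa'(2t+1)+4(t+1)\kappa''(2t)+4\kappa'(2t).$$

By Lemma 4(i), this is an identity of meromorphic functions. Fix $z\in\mathbb C$. Let $\tilde m$ be the residue of $\tilde\kappa'$ at $z$, and let $m_0,m_1$ be the residues of $\kappa'$ at $2z$ and $2z+1$. Comparing coefficients of $(t-z)^{-2}$ and $(t-z)^{-1}$ yields

$$(2z+1)\tilde m=zm_1+(z+1)m_0,\qquad2\tilde m=m_0+m_1.$$

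Hence $\tilde m=m_0$. So if some element of $V$ has a derivative with a pole at $2z$, then some element of $V$ has a derivative with a pole at $z$. Repeating this would produce poles arbitrarily close to $0$, contrary to Lemma 4(i). It follows that $\kappa'$ is entire for every $\kappa\in V$.

Now take $\delta\in\mathcal F$ with privacy loss $X$, and let $H(z)=\mathbb E_Pe^{zX}$. By Lemma 3(ii) and the bound $|H(z)|\le H(\operatorname{Re}z)$, the function $H$ is entire and of finite order. It has no zeros, because $H'/H=\kappa_\delta'$ has no poles. By the theorems of Hadamard and Marcinkiewicz (Appendix A), $\kappa_\delta$ is a polynomial of degree at most two. It vanishes at $-1$ and $0$, so it is a multiple of $\gamma$. $\square$

## 6 Concluding Remarks

Among regular guarantees, Gaussian DP is the only finite-dimensional description that is lossless for both composition and group privacy. Any other choice must either carry an infinite-dimensional state or accept a loss. The constant-factor losses we prove depend on the family and, in Theorem 2, on the number of registers. They are measured in Rényi divergence, so they do not conflict with central limit approximations at a fixed value of $\delta$.

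Two questions remain open. First, we have classified families with non-regular profiles only in the setting of Theorem 3(ii). A general classification must exclude degenerate cases, since $\delta\bullet\delta$ is vacuous whenever $\delta=\hat\delta$ and $\delta(\infty)\ge1/2$. Second, our proofs use closure under repeated operations. We do not know whether the single identity $\delta\bullet\delta=\delta^{\otimes4}$ forces a regular profile to be Gaussian.

## A Background Results

We use the following standard facts.

(i) (Borsuk–Ulam.) A continuous map from the boundary of a $(d+1)$-dimensional cube to $\mathbb R^d$ takes the same value at two points that are symmetric about the center.

(ii) For any $m$ linearly independent functions on a set, there are $m$ points at which their matrix of values is invertible. Consequently, a pointwise convergent sequence in a finite-dimensional space of functions converges in that space. For real-analytic functions on $\mathbb R$, pointwise convergence on an interval suffices.

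(iii) A convex, decreasing $R:(1,\infty)\to[0,\infty)$ is recovered from $w(u)=\inf_{p>1}\{R(p)+pu\}$ by $R(p)=\sup_{u>0}\{w(u)-pu\}$.

(iv) (Hadamard.) An entire function of finite order with no zeros is the exponential of a polynomial.

(v) (Marcinkiewicz (1939).) If a characteristic function is the exponential of a polynomial, that polynomial has degree at most two.

## B Omitted Proofs from Sections 2 and 3

*Proof of Lemma 1.* (i) Additivity follows from independence. For $0<s<1$ and $x\ge0$, we have $x^s=s(1-s)\int_0^\infty\min(x,K)K^{s-2}dK$. Also $1-\delta(K)=\mathbb E_P\min(L,K)$. Hence

$$e^{\kappa_\delta(-s)}=s(1-s)\int_0^\infty[1-\delta(K)]K^{s-2}\,dK.$$

Here $0\le1-\delta(K)\le\min(1,K)$. The lower bound holds with equality for all $K$ only for the vacuous profile, and the upper bound only for the trivial one. This gives finiteness, strict negativity, monotonicity, and, by dominated convergence, continuity. The Mellin transform on an interval determines the law of $L$, and hence $\delta$.

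(ii) For regular profiles, $\delta(K)=\mathbb E_P(L-K)^+$ and $\mathbb E_PL=1$. The order on profiles is thus the convex order on $L$, which gives the monotonicity of $D_r$. The bounds on $\|\kappa_\delta\|$ hold because $-\kappa_\delta$ is concave and nonnegative on $[-1,0]$.

Let $\tau=T(1/2)\le1/2$. Since $T'\ge2\tau$ on $[1/2,1)$, we have $e^{-B}\ge\sqrt{\tau/2}\ge\tau$, so $B\le U$. Jensen's inequality on each half of $[0,1]$ gives

$$I\ge-\tfrac12\log(2\tau)-\tfrac12\log(2-2\tau)\ge U/2-\log2.$$

Finally, Jensen's inequality for the probability measure $T'(\alpha)d\alpha$ gives

$$e^{-B(\delta\bullet\delta)}=\int_0^1\Big(\frac{T'(T(\alpha))}{T'(\alpha)}\Big)^{1/2}T'(\alpha)\,d\alpha\ge e^{-[I(\delta)+I(\hat\delta)]/2},$$

because $I(\hat\delta)=\int T'\log T'$. $\square$

*Proof of Proposition 1.* (i) Choose $t_1,\dots,t_d\in(-1,0)$ whose evaluations determine the elements of $V$. Let register $j$ hold $\sum_i\kappa_{\delta_{\theta_i}}(t_j)$. By Lemma 1(i), this accountant is continuous and exact.

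(ii) Let $m=d+1$. Choose $\theta_0,\dots,\theta_m$ so that the functions $\kappa_{\delta_{\theta_i}}-\kappa_{\delta_{\theta_0}}$, $1\le i\le m$, are linearly independent on $(-1,0)$. Then there are orders $r_1,\dots,r_m\in(0,1)$ for which the matrix

$$M_{ji}=D_{r_j}(\delta_{\theta_i})-D_{r_j}(\delta_{\theta_0})$$

is invertible. Under the additional hypothesis, the cumulant functions are analytic on $(-1,r_0-1)$. They then remain independent on $(0,r_0-1)$, so the orders can be chosen in $(1,r_0)$.

Let $\pi_i:[0,1]\to\Theta$ be a path from $\theta_0$ to $\theta_i$, extended to $\mathbb R$ by constants. Each $D_{r_j}$ is bounded along these paths. Put $N=\lfloor n/m\rfloor$. For $x\in[0,N]^m$, form the workload with entries

$$\pi_i(x_i-l),\qquad1\le i\le m,\quad l=0,\dots,N-1,$$

padded to length $n$ with copies of $\theta_0$. This workload depends continuously on $x$. For each $i$, at most one entry lies in the interior of the path $\pi_i$. By additivity, the vector of its divergences is therefore

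$$n\,\big(D_{r_j}(\delta_{\theta_0})\big)_j+Mx+O(1),$$

uniformly in $x$ and $n$.

By the Borsuk–Ulam theorem, $A_n$ agrees at the workloads of two points $x,x'$ with $\|x-x'\|_\infty=N$. Since $M$ is invertible, one of their divergences differs by at least $c_0n$ for large $n$, where $c_0>0$ does not depend on $A_n$. All these divergences are at most $C_0n$ for a constant $C_0$. So (3) holds with $c=c_0/(1+C_0)$. $\square$

## C Omitted Proofs from Section 4

*Proof of Lemma 3.* By (2), the hypotheses are preserved when every profile is replaced by its reversal.

*Step 1: $I$ is finite on $\mathcal F$.* Monotone convergence gives $I(\delta)=\lim_{s\downarrow0}-\kappa_\delta(-s)/s$. Suppose this is infinite for some member. Choose $\delta\in\mathcal F$ above that member and above finitely many members whose cumulant functions span $V$. Then $I(\delta)=\infty$, and every element of $V$ is bounded in absolute value by a multiple of $|\kappa_\delta|$ on $(-1,0)$. In particular,

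$$|\kappa_{\delta\bullet\delta}|\le|\kappa_{g(\delta)}|\le C'|\kappa_\delta|\quad\text{on }(-1,0).\tag{9}$$

Let $T=T_\delta$ and $m_T(s)=\int_0^1(1-T'(\alpha)^s)^+d\alpha$. For $0<s<1$ we have $(x^s-1)^+\le sx$, so $1-e^{\kappa_\delta(-s)}=m_T(s)+O(s)$. As $s\downarrow0$, we have $\kappa_\delta(-s)\to0$ and $-\kappa_\delta(-s)/s\to\infty$. Hence $-\kappa_\delta(-s)\sim m_T(s)$ and $m_T(s)/s\to\infty$. The same holds for $\delta\bullet\delta$ and $T\circ T$.

Because $I(\delta)=\infty$, we have $T'(0+)=0$. Given $\eta\in(0,1)$, choose $\alpha_0>0$ with $T'\le\eta$ on $(0,\alpha_0]$. On this interval $T(\alpha)\le\eta\alpha$, so $(T\circ T)'(\alpha)\le T'(\eta\alpha)$. Therefore

$$m_{T\circ T}(s)\ge\frac1\eta\int_0^{\eta\alpha_0}(1-T'(\alpha)^s)^+d\alpha=\frac{m_T(s)}\eta-O(s).$$

This contradicts (9) once $1/\eta>C'$. By reversal, $I(\hat\delta)$ is also finite for every $\delta\in\mathcal F$.

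*Step 2: proof of (i).* By Step 1, the one-sided derivatives at $0$ and $-1$ are linear functionals on the finite-dimensional space $V$. With Lemma 1(ii), this gives a constant $C''$ such that

$$I(\delta)+I(\hat\delta)\le C''B(\delta),\qquad\delta\in\mathcal F.\tag{10}$$

Condition (c) and Lemma 1(ii) now yield $B(g(\delta))\le C_1B(\delta)$. They also yield a constant $C_2\ge2$ with

$$U(g(\delta))\le2C''C_1B(\delta)+2\log2\le C_2U(\delta).\tag{11}$$

Fix $\delta\in\mathcal F$ and put $T=T_\delta$. Let $T_j$ be the tradeoff function of $g^j(\delta)$, and let $U_j=U(g^j(\delta))$. We have $T_{j+1}\le T_j\circ T_j$, and by induction $T_j\le T^{\circ2^j}$. Since $\delta$ is nontrivial, $T(\alpha)/\alpha\le2T(1/2)<1$ on $(0,1/2]$. Thus $U_j\uparrow\infty$. By (10) and Lemma 1(ii), $B(g^j(\delta))\to\infty$.

*Step 3: proof of (ii).* Let $b(u)=-\log T(e^{-u})-u$. This function is nonnegative, and it is increasing because $T$ is convex. Starting from $e^{-U_j}$, each application of $T$ multiplies its argument by at most $e^{-b(U_j)}$. Hence

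$$e^{-U_j-2^jb(U_j)}\ge T^{\circ2^j}(e^{-U_j})\ge T_j(T_j(1/2))\ge e^{-U_{j+1}},$$

so $b(U_j)\le2^{-j}U_{j+1}$.

For $u\in[U_{j-1},U_j]$, inequality (11) then gives $b(u)\le2^{-j}C_2^2u$ and $u\le C_2^jU_0$. With $a=\log_2C_2$, it follows that $b(u)=O(u^{1-1/a})$ as $u\to\infty$. Convexity also gives $T'(e^{-u})\ge e^{-b(u)}$. Therefore, for $t>0$,

$$e^{\kappa_\delta(t)}\le\int_0^\infty e^{tb(u)-u}du\le2\exp\Big(\sup_{u\ge0}\{tb(u)-u/2\}\Big).$$

The supremum is finite and is $O(t^a)$ as $t\to\infty$. Reversal gives the same bound for $t<-1$. $\square$

*Proof of Lemma 4.* (i) By Lemma 3(ii), each $H_\delta(z)=\mathbb E_Pe^{zX}$ is entire and positive on $\mathbb R$. Take a basis of $V$ consisting of cumulant functions $\log H_1,\dots,\log H_d$ of members of $\mathcal F$. An element $\kappa=\sum c_i\log H_i$ is then analytic on $\mathbb R$. For members of $\mathcal F$, it agrees with the cumulant function by analytic continuation. Its derivative $\sum c_iH_i'/H_i$ has only simple poles, all at zeros of $H_1\cdots H_d$. This product equals $1$ at the origin, so it has no zeros in some disc $\Delta$ around $0$.

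(ii) Every element of $V$ extends holomorphically to $\Delta$. For members of $\mathcal F$, the bound $|H_\delta(z)|\le H_\delta(\operatorname{Re}z)$ says that

$$\operatorname{Re}\kappa(z)\le\kappa(\operatorname{Re}z),\qquad z\in\Delta.\tag{12}$$

This inequality passes to $\mathcal C$, as do convexity and the equalities $\kappa(-1)=\kappa(0)=0$. A nonzero $\kappa\in\mathcal C$ is thus analytic, convex, and not affine. So it is strictly convex, and $\kappa'(0)>0$.

Let $a_mz^m$ be its first nonzero Taylor term with $m\ge2$. Letting $z\to0$ along rays in (12) gives

$$a_m\cos(m\omega)\le a_m\cos^m\omega\quad\text{for all real }\omega.$$

Taking $\omega=\pi/m$ shows that $a_m>0$. If $m\ge3$, taking $\omega=2\pi/m$ gives $1\le\cos^m(2\pi/m)<1$, a contradiction. Hence $m=2$. $\square$

*Proof of Theorem 3.* Suppose first that $f$ is positive on $\mathbb R$. The family has finite rank, by Proposition 1 in case (i) and by Lemma 2 in case (ii). By Theorem 1, every $\delta(\cdot,y)$ is Gaussian. By (5), $\Phi^{-1}(F(z))-\Phi^{-1}(F(z-y))$ then does not depend on $z$. The continuous function $\Phi^{-1}\circ F$ is therefore affine, so $f$ is normal.

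It remains to prove (ii) when the support is a bounded interval, which we rescale to $[-1,1]$. Put $G(x)=F(x-1)$, and let $B_y=B(\delta(\cdot,y))$. The non-vacuous members are those with $y<2$. They are closed under composition, so Lemma 2 makes their cumulant functions proportional.

For $0<y<2$, each of the two measures gives the overlap of their supports mass $G(2-y)=1-G(y)$. The cumulant function tends to the logarithm of this mass as $t\uparrow0$. Hence there is a constant $\nu$ with

$$e^{-B_y}=\int\sqrt{f(z)f(z-y)}\,dz=G(2-y)^\nu,\qquad0<y<2.\tag{13}$$

The Cauchy–Schwarz inequality gives $\nu\ge1$. If $\nu=1$, its equality case gives $f(z)=f(z-y)$ almost everywhere on the overlap, for every $y$. So $f$ is uniform.

Suppose $\nu>1$. The integral in (13) is at least $\int\min\{f(z),f(z-y)\}dz=2G(1-y/2)$. Taking $y=2-2x$ gives $G(x)\le G(2x)^\nu$ for $0<x<1$. Since $G(1)=1/2$,

$$G(2^{-j})\le2^{-\nu^j},\qquad j\ge0.\tag{14}$$

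On the other hand, the total variation distance $v_y=2F(y/2)-1$ is asymptotic to $f(0)y$ as $y\downarrow0$. It satisfies the standard bound $v_y^2\le1-e^{-2B_y}$, so

$$v_y^2\le2B_y=-2\nu\log(1-G(y)).$$

Thus $G(y)\ge cy^2$ for some $c>0$ and all small $y$, which contradicts (14). $\square$

## D Omitted Proofs from Section 5

*Proof of Lemma 5.* Write $T_n$, $\kappa_n$, and $X_n$ for the tradeoff function, cumulant function, and privacy loss of $\delta_n$. Let $\alpha_n=e^{-c_nu}$ and $b_n=-c_n^{-1}\log(T_n(\alpha_n)/\alpha_n)$. We must show that $b_n\to b:=\inf_{t>0}(\kappa(t)+u)/t$.

For $t>0$, Jensen's inequality on $[0,\alpha_n]$ gives $e^{\kappa_n(t)}\ge\alpha_n(T_n(\alpha_n)/\alpha_n)^{-t}$. Hence $\limsup b_n\le b$.

For the lower bound, strict convexity gives $\kappa'(0)<b\le\sup_t\kappa'(t)$. Take $x\in(\kappa'(0),b)$ and write $x=\kappa'(t)$ with $t>0$. Then $tx-\kappa(t)<u$, because $x<b$. Choose any $\eta>0$ with $t(x+\eta)-\kappa(t)<u$.

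Under the measure with density $e^{tX_n-\kappa_n(t)}$, Chernoff's bound and the differentiability of $\kappa$ at $t$ show that $X_n/c_n\to x$ in probability. So, for large $n$,

$$P\big(X_n>c_n(x-\eta)\big)\ge\tfrac12e^{\kappa_n(t)-c_nt(x+\eta)}>\alpha_n.$$

The decreasing function $-\log T_n'$ has the law of $X_n$ under Lebesgue measure, so $-\log T_n'(\alpha_n)>c_n(x-\eta)$. Since $T_n(\alpha_n)\le\alpha_nT_n'(\alpha_n)$, we get $b_n>x-\eta$. Now let $\eta\downarrow0$ and $x\uparrow b$. $\square$

*Proof of Proposition 2.* Every nonzero $\kappa\in\mathcal C$ is a limit of functions $\kappa_{\delta_n}/c_n$ with $\delta_n\in\mathcal F$. Replacing $\delta_n$ by a composition power, we can arrange that $c_n\to\infty$.

Consider any such sequence. Then $B(\delta_n)\to\infty$. By Lemma 3(i) and $g(\delta)\ge\delta$, the norms of $\kappa_{g(\delta_n)}/c_n$ are bounded above and away from zero. Pass to a subsequence along which these functions converge to a nonzero $\tilde\kappa\in\mathcal C$. For each $t>0$, monotonicity and asymptotic tightness give

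$$\kappa_{\delta_n\bullet\delta_n}(t)\le\kappa_{g(\delta_n)}(t)\le(1+o(1))\,\kappa_{\delta_n\bullet\delta_n}(t).$$

So $\kappa_{\delta_n\bullet\delta_n}(t)/c_n\to\tilde\kappa(t)$.

Put $W_n(u)=-c_n^{-1}\log T_{\delta_n}(e^{-c_nu})$. Lemma 5 gives $W_n\to w_\kappa$. Applied to $\delta_n\bullet\delta_n$, with (2), it gives $W_n\circ W_n\to w_{\tilde\kappa}$. The $W_n$ are increasing and $w_\kappa$ is continuous, so $w_{\tilde\kappa}=w_\kappa\circ w_\kappa$.

Let $R(p)$ denote the right side of (7). Applying (6) twice shows that

$$w_\kappa(w_\kappa(u))=\inf_{\eta,q>1}\{R_\kappa(\eta)+\eta R_\kappa(q)+\eta qu\}=\inf_{p>1}\{R(p)+pu\}.$$

The function $R$ is nonnegative and decreasing. It is convex because the expression minimized in (7) is jointly convex in $(\eta,p)$. Item (iii) of Appendix A gives $R_{\tilde\kappa}=R$. This determines the analytic function $\tilde\kappa$, which proves uniqueness and the convergence of the whole sequence. $\square$

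*Proof of Lemma 6.* Fix $\delta\in\mathcal F$, and put $\delta_n=g^n(\delta)$ and $c_n=B(\delta_n)$. By Lemma 3(i), $c_n\to\infty$ and $1\le c_{n+1}/c_n\le C_1$. A diagonal argument gives a subsequence of $n$ along which, for every $j\ge0$, the functions $\kappa_{\delta_{n-j}}/c_n$ converge to a nonzero $\kappa_j\in\mathcal C$. Proposition 2 gives $\kappa_j=S\kappa_{j+1}$. With $w_j=w_{\kappa_j}$, we therefore have $w_0=w_j^{\circ2^j}$. In particular, $w_j$ commutes with $w_0$.

Let $u_0=\kappa_0'(0)$ and $\sigma=\sqrt{2\kappa_0''(0)}$. Both are positive by Lemma 4(ii). The function $\kappa_0(t)/t-u_0$ is increasing, and it is asymptotic to $\sigma^2t/4$ as $t\downarrow0$. By (6), the positive, strictly increasing function $\varphi=w_0-u_0$ thus satisfies

$$\varphi(u)\sim\sigma\sqrt u,\qquad u\downarrow0.\tag{15}$$

Let $b_j(u)=w_j(u)-u$ and $\beta_j=b_j(u_0)$. Since $b_j$ is positive and increasing, $w_0(u_0)\ge u_0+2^j\beta_j$. So $\beta_j\to0$. Since $b_j$ is also concave,

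$$\beta_j\le b_j(u_0+x)\le(1+x/u_0)\beta_j,\qquad x\ge0.\tag{16}$$

The identity $w_0\circ w_j=w_j\circ w_0$ can be written as

$$\varphi(w_j(u))=\varphi(u)+b_j(u_0+\varphi(u)).$$

Put $\lambda_j=(\beta_j/\sigma)^2$ and $u=\lambda_jv$, with $v>0$ fixed. By (15) and (16), the right side is $\beta_j(\sqrt v+1+o(1))$. Hence $w_j(\lambda_jv)\to0$, and a second use of (15) gives

$$w_{\kappa_j/\lambda_j}(v)=w_j(\lambda_jv)/\lambda_j\to(\sqrt v+1)^2.$$

By item (iii) of Appendix A, for $t>0$,

$$\kappa_j(t)/\lambda_j=\sup_{v>0}\{t\,w_{\kappa_j/\lambda_j}(v)-(t+1)v\}.$$

The functions in braces are concave. They converge pointwise, and hence locally uniformly, to $t(2\sqrt v+1)-v$, which has its unique maximum at the interior point $v=t^2$. So the suprema converge to $t^2+t$. By item (ii) of Appendix A, $\kappa_j/\lambda_j\to\gamma$ in $V$. Since $\mathcal C$ is closed, $\gamma\in\mathcal C$. $\square$
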